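# Asynchronous Multilevel Relaxation in Polylogarithmically Many Rounds for Nonsymmetric Elliptic Linear Complementarity Problems in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asynchronous iteration is constructed for linear complementarity problems whose matrix is a uniformly elliptic M-matrix on a subset of an $N\times N$ grid. Discontinuous coefficients and bounded convection are allowed. The iteration has $N^2(\log N)^{O(1)}$ variables, and each update reads two of them. It is a weighted maximum-norm contraction with modulus $1-c/\log^4N$, and its fixed point contains the **exact** solution. It therefore converges from every starting point under **arbitrary delays**. Its error bound gains a digit every $O(\log^4N)$ rounds, against order $N^2$ for asynchronous successive overrelaxation (SOR) on the Laplacian. Preparation takes $O(N^3\log N)$ operations per matrix and $O(N^2\log^2N)$ per right-hand side. Two-sided bounds are also treated.

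**Key Words:** Linear complementarity, obstacle problem, asynchronous algorithm, multilevel method

**Abbreviated Title:** Asynchronous Multilevel Relaxation for LCP

## 1. Introduction

This paper asks how fast unsynchronized processors can solve the linear complementarity problem

$$Mz+q\ge0,\quad z\ge0,\quad z^T(Mz+q)=0. \tag{1.1}$$

De Leone, Mangasarian and Shiau [7], building on Baudet [1], study asynchronous projected SOR for nonsymmetric $M$ with positive diagonal. They admit relaxation factors $0<\omega<2/(1+\rho)$, where $\rho<1$ is the spectral radius of the entrywise absolute value of the Jacobi matrix. For the five-point Laplacian on an $N\times N$ grid, $\rho=\cos(\pi/(N+1))$. Almost no overrelaxation is then permitted, and each digit costs on the order of $N^2$ sweeps. By the theorem of Chazan and Miranker [3], larger factors fail under some delays even for linear equations. The known guarantees for asynchronous second order iterations have a similar limitation [5].

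We show that polylogarithmically many rounds suffice for the following class, with no damping and no knowledge of the delays. Let $N\ge2$, $\Lambda\ge1$ and $\Omega\subseteq\{1,\dots,N\}^2$. Let

$$(Mz)_i=\sigma_iz_i+\sum_jc_{ij}(z_i-z_j),\qquad i\in\Omega, \tag{1.2}$$

where $j$ runs over the eight neighbors of $i$ in $\mathbb Z^2$ and $z_j=0$ outside $\Omega$. For all neighboring $i,j\in\mathbb Z^2$ we assume

$$\sigma_i\ge0,\qquad 1\le c_{ij}\le\Lambda,\qquad c_{ij}\le(1+\Lambda/N)\,c_{ji}, \tag{1.3}$$

except that $c_{ij}=c_{ji}=0$ is also allowed for diagonal neighbors. After scaling, this covers the upwind discretization of $-\nabla\cdot(a\nabla u)+b\cdot\nabla u+\sigma u$ with scalar $a$ between positive constants, $b$ bounded and $\sigma\ge0$. Such an $M$ is a nonsingular M-matrix, so (1.1) has a unique solution $\bar z$. We assume nothing about $q$, the shape of $\Omega$, the zero set of $\bar z$, or strict complementarity.

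The closest fast methods need either synchronization or a bound on the delays. Synchronous multilevel methods attain polylogarithmic rates in the energy norm for symmetric planar obstacle problems [11, 14]. A sequential randomized algorithm takes nearly linear time for symmetric graph Laplacians [4]. The asynchronous space decomposition of Tai and Tseng [15] applies to convex minimization, with a step size restricted by the delay bound. We know of no earlier contraction for this class that combines nearly linear size, a polylogarithmic rate and tolerance of arbitrary delays in every operand.

Section 2 states the method (Algorithm 2.1), proves its convergence (Theorem 2.7) and extends it to two-sided bounds (Theorem 2.8). Section 3 counts its operations. Several ingredients are classical. Unconstrained local solves bound $\bar z$ from below, as in least element theory [6], and maximizing over them resembles the use of multi-step actions in dynamic programming [13]. Our weights are maximal expected durations, as in [16]. Moving from box to box is a form of Muller's walk on spheres [12], for which Binder and Braverman [2] proved a squared-logarithmic bound in the plane by a submartingale argument. That walk is told where the boundary is, whereas the zero set of $\bar z$ is unknown. The new device here is an *anchor*, a binding guess at a zero of $\bar z$. Correct guesses recover the solution, and every sequence of guesses, correct or not, ends quickly.

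Our notation is as follows. For $i,j\in\mathbb Z^2$ we put $d(i,j)=\max\{|i_1-j_1|,|i_2-j_2|\}$. The origin, which is not in $\Omega$, is $o$. We write $L=\log(3N)$. Positive constants $C,c$, and those implied by $O(\cdot)$, depend only on $\Lambda$. Absolute values and inequalities between vectors are componentwise, and $\mathbf 1$ is a vector of ones. For $v>0$ we put $\|u\|_v=\max_g|u_g|/v_g$.

## 2. The Anchored Asynchronous Multilevel Relaxation Algorithm

A *box of level* $k\ge0$ is a set $B=\{i:d(i,p)<2^k\}$ with center $p\in2^k\mathbb Z^2$. Its boundary is $\partial B=\{i:d(i,p)=2^k\}$. Let $\langle j\rangle_k$ be obtained by rounding each coordinate of $j$ to the nearest multiple of $2^k$, with ties rounded down. Let $B_k(j)$ be the box of level $k$ centered at $\langle j\rangle_k$. Then

$$\{j\}=B_0(j)\subset B_1(j)\subset\cdots,\qquad \tfrac12\,2^k\le d(i,j)\le\tfrac32\,2^k\quad\text{for } i\in\partial B_k(j). \tag{2.1}$$

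For a box $B$ put $I=B\cap\Omega$ and $I'=\partial B\cap\Omega$, and define

$$H_B=-M_{II}^{-1}M_{II'},\qquad r_B=-M_{II}^{-1}q_I .$$

Here $M_{II}^{-1}\ge0$, $H_B\ge0$ and $H_B\mathbf 1\le\mathbf 1$. Every vector $z$ satisfies

$$z_I=H_Bz_{I'}+r_B+M_{II}^{-1}(Mz+q)_I. \tag{2.2}$$

Hence $H_B\bar z_{I'}+r_B\le\bar z_I$, with equality if $\bar z_I>0$. One might therefore replace $z_j$ by the largest of zero and all box solves at $j$. But the level 0 solve is the Jacobi step, so this iteration descends from above no faster than projected Jacobi. We shall permit a small box only near an anchor, and impose the value zero on reaching the anchor.

Let $J\ge K\ge8$ be integers, to be fixed in Lemma 2.4. Anchors are stored with limited relative accuracy. For $j\in\Omega$ and $p\in\Omega\cup\{o\}$ with $p\ne j$, put $[p]_j=\langle p\rangle_s$, where $s\ge0$ is the least integer with $d(j,p)\le4J2^s$. Then

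$$d(p,[p]_j)\le d(j,p)/(4J),\qquad [o]_j=o. \tag{2.3}$$

Let $A(j)$ be the set of these points $[p]_j$, called anchors. Note that $j\notin A(j)$, and that every anchor is within distance $2N$ of every point of $\Omega$.

For $b\in A(j)$ let $k(j,b)$ be the largest $k\ge1$ with $K2^k\le d(j,b)$, or $0$ if there is none. Put $B(j,b)=B_{k(j,b)}(j)$. An anchor $a$ may be moved slightly, or exchanged for a much nearer one:

$$A(j,a)=\{b\in A(j):\ d(a,b)\le d(j,a)/J\ \text{ or }\ d(j,b)\le2d(j,a)/K\}. \tag{2.4}$$

In particular, $A(j,j)$ is empty.

A *task* is a pair $(B(j,b),b)$ with $j\in\Omega$ and $b\in A(j)$. The *states* are the pairs $(j,o)$ with $j\in\Omega$, and the pairs $(i,b)$ with $i\in\partial B\cap\Omega$ for some task $(B,b)$. For a vector $x$ indexed by the states, define

$$G(x)(j,a)=\max\Big\{0,\ \max_{b\in A(j,a)}\Big[\sum_iH_{B(j,b)}(j,i)\,x(i,b)+r_{B(j,b)}(j)\Big]\Big\}, \tag{2.5}$$

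where an empty maximum is $-\infty$.

To avoid synchronization inside the box solves, we break $G$ into *gates* of the two forms

$$\max\{\xi,\xi'\},\qquad \lambda\xi+\mu\xi'+r\quad(\lambda,\mu\ge0,\ \lambda+\mu\le1). \tag{2.6}$$

The *cross* of a box is the union of its central row and column. Removing the cross from a box of level $k\ge1$ leaves four boxes of level $k-1$. Repeating this, as in nested dissection [10], puts each $j\in B$ on the cross of exactly one box $B'$ of the subdivision. For a task $(B,b)$, set $y_i=x(i,b)$ on $\partial B\cap\Omega$. Then compute, from larger crosses to smaller ones,

$$y_j=\sum_{i\in\partial B'\cap\Omega}H_{B'}(j,i)\,y_i+r_{B'}(j). \tag{2.7}$$

The set $\partial B'$ lies in the union of $\partial B$ and the larger crosses. By (2.2), the result is the box solve appearing in (2.5).

Evaluate each sum (2.7) by a balanced binary tree of normalized partial averages, and each maximum (2.5) by a balanced tree of maxima. This gives an acyclic circuit for $G$ of depth $D=O(L^2)$. Only its constants $r$ depend on $q$. Give each gate $g$ a variable $u_g$, and identify the input $x(j,a)$ with the variable $u_{(j,a)}$ of the corresponding output gate. Let $F_g(u)$ be the value that gate $g$ computes from its two arguments.

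**2.1 Anchored Asynchronous Multilevel Relaxation (AAMR)** Choose any $u^0$. At step $t=0,1,\dots$ a set $\Gamma_t$ of gates is updated:

$$u_g^{t+1}=\begin{cases}F_g(\tilde u^{t,g})&\text{if } g\in\Gamma_t,\\ u_g^t&\text{otherwise.}\end{cases}$$

Each component of $\tilde u^{t,g}$ is read from any one of $u^0,\dots,u^t$. Every gate is updated infinitely often, and every iterate is read only finitely often. The current estimate of $\bar z_j$ is $u^t_{(j,o)}$.

Every such run can be divided into *rounds* by times $0=t_0<t_1<\cdots$ with two properties: each gate is updated during $[t_m,t_{m+1})$, and no step from $t_{m+1}$ onward reads an iterate older than $u^{t_m}$. For example, a sweep through the gates is a round if no value read predates the previous sweep. A multi-sweep period between two synchronizations, as in [7], is also a round.

We use two known results.

**2.2 Theorem** (El Tarazi [9]). Let $F$ be a contraction with modulus $\theta<1$ in a norm $\|\cdot\|_v$, with fixed point $\bar u$. Then $\|u^t-\bar u\|_v\le\theta^m\|u^0-\bar u\|_v$ for all $t\ge t_{2m}$.

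To see this form of the estimate, note that the case $m=0$ follows by induction on $t$. If it holds for $m$, then every update from $t_{2m+1}$ onward gains a further factor $\theta$. Each gate has received such an update by time $t_{2m+2}$.

**2.3 Theorem** (Delmotte [8]). Let $Q$ be a symmetric stochastic matrix on $\mathbb Z^2$ with $Q_{ij}=0$ for $d(i,j)>1$. Suppose that $Q_{ij}>0$ when $i=j$ or $i,j$ are horizontal or vertical neighbors, and that all positive entries are at least $1/(16\Lambda)$. There is $\alpha\in(0,1]$, depending only on $\Lambda$, such that for $t\ge1$

$$Q^t(i,a)\le Ct^{-1}\exp(-c\,d(i,a)^2/t), \tag{2.8}$$

$$Q^t(i,a)\ge ct^{-1}\quad\text{if } t\ge2d(i,a)^2, \tag{2.9}$$

$$|Q^t(i,a)-Q^t(i,b)|\le C\,d(a,b)^{2\alpha}\,t^{-1-\alpha}. \tag{2.10}$$

These are the Gaussian bounds and the Hölder estimate of [8], specialized to the plane lattice. By (2.8), $Q^t(i,a)\le C/d(i,a)^2$ for $i\ne a$ and all $t\ge0$.

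For neighbors $i,j$ put $P_{ij}=c_{ij}/(16\Lambda)$ and $Q_{ij}=\min\{P_{ij},P_{ji}\}$. Complete $P$ and $Q$ to stochastic matrices by diagonal entries, which are at least $1/2$. Theorem 2.3 applies to this $Q$. We write $X_t$ for a random walk governed by $P$ or by $Q$. Three lemmas precede the convergence theorem.

**2.4 Lemma** There are constants $K\ge8$ and $c_0>0$ depending only on $\Lambda$, an integer $J$ with $\max\{K,L\}\le J\le CL^{1/\alpha}$, and a function $U:\mathbb Z^2\times\mathbb Z^2\to[0,CL^2]$ such that the following hold for $j\in\Omega$.

(i) If $d(j,a)\le2N$ and $b\in A(j,a)$, then $U(j,b)\ge U(j,a)-c_0/4$.

(ii) Let $b\in A(j)$ and $k\le k(j,b)$. Let $\tau$ be the time at which the $Q$-walk from $j$ first reaches $\partial B_k(j)$. Then $E\,U(X_\tau,b)-U(j,b)$ is nonnegative, and it is at least $c_0$ when $k=k(j,b)$.

**Proof** Put $R=(3N)^4$ and

$$U(i,a)=\sum_{s=1}^R\frac1s\sum_{t=0}^{s-1}Q^t(i,a)=\sum_{t\ge0}\psi_tQ^t(i,a),\qquad \psi_t=\sum_{t<s\le R}\frac1s .$$

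We have $0\le\psi_t\le5L$ for all $t$, and $\psi_t\ge L$ for $t<4N^2$. By (2.8), $0\le U\le CL^2$. In the rest of the proof, $C$ and $c$ do not depend on $K$ or $J$.

We first choose $K$. Let $\delta=d(j,a)\le2N$ and $1\le d(j,b)\le2\delta/K$. The terms with $t<\delta^2$ contribute at most $CL$ to $U(j,a)$. By (2.9) their contribution to $U(j,b)$ is at least

$$cL\sum_{2d(j,b)^2\le t<\delta^2}\frac1t\ \ge\ cL\log(K^2/8).$$

Since $d(a,b)\le2\delta$, (2.10) shows that the sums over $t\ge\delta^2$ differ by at most $CL$. Fix $K$ so large that these estimates give $U(j,b)\ge U(j,a)$.

Next we prove (ii). For $i\ne b$ the inner sums in the definition of $U$ telescope, giving

$$\sum_{i'}Q_{ii'}U(i',b)-U(i,b)=\sum_{s=1}^R\frac{Q^s(i,b)}s .$$

Every $i\in B_k(j)$ satisfies $1\le d(i,b)\le2d(j,b)\le4N$. Keeping only the terms with $2d(i,b)^2\le s\le4d(i,b)^2$, we see from (2.9) that the right side is at least $c/d(j,b)^2$. Optional stopping yields

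$$E\,U(X_\tau,b)-U(j,b)\ge c\,E\tau/d(j,b)^2. \tag{2.11}$$

By (2.8), $E\,d(X_0,X_t)^2\le Ct$ from any starting point. If $\tau\le t$, then by (2.1) either $d(j,X_t)$ or $d(X_\tau,X_t)$ is at least $2^{k-2}$. Chebyshev's inequality and the strong Markov property give $\Pr(\tau\le t)\le Ct/4^k$. Hence $E\tau\ge c4^k$. When $k=k(j,b)$ we have $d(j,b)<2K2^k$, so (2.11) proves (ii) with $c_0=c/K^2$.

Finally we choose $J$. Let $\delta=d(j,a)$ and $1\le d(a,b)\le\delta/J$. Then $\delta\ge J$ and $d(j,b)\ge\delta/2$. The terms with $t<\delta^2/J$ contribute at most $CL/J$ to each of $U(j,a)$ and $U(j,b)$. By (2.10) the remaining sums differ by at most

$$CL(\delta/J)^{2\alpha}(\delta^2/J)^{-\alpha}=CLJ^{-\alpha}.$$

Taking $J$ to be a large constant times $L^{1/\alpha}$ makes $|U(j,a)-U(j,b)|\le c_0/4$. Both alternatives in (2.4) are now covered, which proves (i). ∎

Let $T$ denote the operator $G$ for $q=0$. It is monotone, subadditive and positively homogeneous. Also $T\mathbf 1\le\mathbf 1$ and $|G(x)-G(x')|\le T|x-x'|$.

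**2.5 Lemma** There is a vector $w$ with $\mathbf 1\le w\le CL^2\mathbf 1$ and $Tw\le w-\mathbf 1$. Moreover, $\|M^{-1}\|_\infty\le CN^2$.

**Proof** Fix an integer $m$ and an initial state $(j_0,a_0)$. Recording the maximizers in the evaluation of $T^m\mathbf 1$ gives, for each of $m$ stages, a rule that selects $b\in A(j,a)$ whenever this set is nonempty.

Run a walk from $j_0$ in stages. In state $(j,a)$, select $b$ by the rule for the current stage. Let the walk reach $\partial B(j,b)$, say at $i$, and pass to $(i,b)$. No new stage is begun if the walk has visited the complement of $\Omega$, if $A(j,a)$ is empty, or if $m$ stages have been completed. Let $\nu$ be the number of stages begun. Let $\mathcal A$ be the event that $m$ stages are completed without leaving $\Omega$.

When $\sigma=0$, the entry $H_B(j,i)$ is the probability that the $P$-walk from $j$ first reaches $\partial B$ at $i$, without having left $\Omega$. Increasing $\sigma$ decreases $H_B$. Therefore

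$$(T^m\mathbf 1)(j_0,a_0)\le\Pr\nolimits_P(\mathcal A). \tag{2.12}$$

First apply the same rules to the $Q$-walk. By Lemma 2.4, each stage begun raises the conditional expectation of $U$ at the current pair by at least $c_0/2$. Since $0\le U\le CL^2$, we obtain $E_Q\nu\le CL^2$. Choose $m=O(L^2)$ so that $\Pr_Q(\mathcal A)\le E_Q\nu/m\le1/4$.

By (2.8) we can also choose $t_*=O(N^2)$ so that $\Pr_Q(X_{t_*}\in\Omega)\le1/4$. Let $\mathcal A'$ be the event that the walk leaves $\Omega$ by time $t_*$ and $\mathcal A$ fails. It depends only on the first $t_*$ steps, and $\Pr_Q(\mathcal A')\ge1/2$.

We now return to $P$. By (1.3) and $P_{ii}\ge1/2$, we have $|Q_{ij}-P_{ij}|\le(\Lambda/N)P_{ij}$ for all $i,j$. Hence, summing over $P_{ij}>0$,

$$\sum_jQ_{ij}^2/P_{ij}=1+\sum_j(Q_{ij}-P_{ij})^2/P_{ij}\le1+\Lambda^2/N^2 .$$

The likelihood ratio of the first $t_*$ steps thus has second moment at most $(1+\Lambda^2/N^2)^{t_*}\le C$ under $P$. The Cauchy–Schwarz inequality gives $\Pr_P(\mathcal A')\ge c$.

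By (2.12), $T^m\mathbf 1\le(1-c)\mathbf 1$. The vector $w=\sum_{t\ge0}T^t\mathbf 1$ therefore lies between $\mathbf 1$ and $(m/c)\mathbf 1$, and subadditivity gives $Tw\le w-\mathbf 1$.

We have also shown that from every point the $P$-walk leaves $\Omega$ within $t_*$ steps with probability at least $c$. Its expected exit time is thus $O(N^2)$, and this time dominates $M^{-1}\mathbf 1$. ∎

Given a set $Z$ with $o\in Z\subseteq\Omega\cup\{o\}$, call a pair $(j,a)$ *faithful to* $Z$ if either $j\in Z$, or $d(a,[p]_j)\le d(j,a)/J$ for some $p\in Z\setminus\{j\}$. Every pair $(j,o)$ is faithful.

**2.6 Lemma** Let $(j,a)$ be faithful to $Z$, with $j\in\Omega\setminus Z$. There is $b\in A(j,a)$ such that $B=B(j,b)$ is disjoint from $Z$, and $(i,b)$ is faithful for every $i\in(B\cup\partial B)\cap\Omega$.

**Proof** For any $p\in Z$ and $B=B(j,[p]_j)$ of positive level, (2.1) and (2.3) give

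$$d(i,j)\le\frac3{2K}\,d(j,[p]_j)\le\frac12\,d(j,p)\qquad\text{for } i\in B\cup\partial B. \tag{2.13}$$

Take $p$ as in the definition of faithfulness. If $B(j,[p]_j)$ misses $Z$, put $b=[p]_j$, which belongs to $A(j,a)$.

Otherwise that box has positive level. Let $p'$ be a point of $Z$ nearest to $j$, and put $b=[p']_j$. By (2.3), (2.13) and $d(j,[p]_j)\le\frac98d(j,a)$,

$$d(j,b)\le\frac{33}{32}\,d(j,p')\le\frac{33}{32}\cdot\frac3{2K}\cdot\frac98\,d(j,a)\le\frac2K\,d(j,a).$$

So again $b\in A(j,a)$. The box $B(j,b)$ misses $Z$, since it either equals $\{j\}$ or obeys (2.13) with $p'$ in place of $p$. In this case rename $p'$ as $p$.

In both cases $b=[p]_j$ with $p\in Z$. Let $i\in(B\cup\partial B)\cap\Omega$ with $i\notin Z$. Either $d(i,j)\le1$ or (2.13) holds, and therefore $d(j,p)\le2d(i,p)$. Now (2.3) gives

$$d(b,[p]_i)\le\frac{3\,d(i,p)}{4J},\qquad d(i,b)\ge\frac34\,d(i,p).$$

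Hence $(i,b)$ is faithful. ∎

**2.7 AAMR Convergence Theorem** Let $M$ satisfy (1.2) and (1.3), let $K,J$ be as in Lemma 2.4, and let $q$ be arbitrary. There is $V=O(L^4)$ such that:

(i) $F$ is a contraction with modulus $1-1/V$ in a norm $\|\cdot\|_v$, where $\mathbf 1\le v\le V\mathbf 1$ and $v$ does not depend on $q$.

(ii) The fixed point $\bar u$ of $F$ satisfies $\bar u_{(j,o)}=\bar z_j$ for all $j\in\Omega$.

(iii) Every run of Algorithm 2.1 converges, and for $t\ge t_{2m}$

$$\max_{j\in\Omega}|u^t_{(j,o)}-\bar z_j|\le Ve^{-m/V}\|u^0-\bar u\|_\infty .$$

**Proof** (i) Let $F^0$ be $F$ with all constants $r$ removed, so that $|F(u)-F(u')|\le F^0(|u-u'|)$. Evaluate the acyclic circuit, without its constants, at the input $w$ of Lemma 2.5. Let $\hat w_g\in[0,CL^2]$ be the value of gate $g$, and let $\delta_g\in[1,D]$ be its depth. Put

$$v_g=Dw_g\ \text{ for output gates},\qquad v_g=D\hat w_g+\delta_g\ \text{ for the other gates}.$$

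Because $Tw\le w-\mathbf 1$, every gate satisfies $v_g\ge D\hat w_g+\delta_g$. Each argument of $g$ is a circuit input or a non-output gate of smaller depth. By the form (2.6) of the gates,

$$F^0_g(v)\le D\hat w_g+\delta_g-1\le v_g-1 .$$

With $V=\max_gv_g=O(L^4)$ we obtain $F^0(v)\le(1-1/V)v$. This proves (i), since $F^0$ is monotone and positively homogeneous.

(ii) The output components $\bar x$ of $\bar u$ form a fixed point of $G$, and $G$ is a contraction by Lemma 2.5. Put $\tilde z(j,a)=\bar z_j$. By (1.1) and (2.2), $G(\tilde z)\le\tilde z$. Iterating the monotone map $G$ shows that $e:=\tilde z-\bar x\ge0$.

Let $Z=\{o\}\cup\{j\in\Omega:\bar z_j=0\}$, and let $\eta$ be the largest value of $e/w$ over the states faithful to $Z$. Take such a state $(j,a)$. If $j\in Z$, then $e(j,a)=0$ because $\bar x\ge0$.

Otherwise choose $b$ and $B$ by Lemma 2.6. Complementarity gives $M\bar z+q=0$ on $B\cap\Omega$. By (2.2) and (2.5),

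$$e(j,a)\le\sum_iH_B(j,i)\,e(i,b)\le\eta\,(Tw)(j,a)\le\eta\,(w(j,a)-1).$$

At a state attaining the maximum this forces $\eta=0$. The states $(j,o)$ are faithful, so (ii) follows.

(iii) Combine (i), (ii) and Theorem 2.2. ∎

A second anchor extends the method to finite two-sided bounds $l\le h$. The problem is then to find the unique $\bar z$ with

$$l\le\bar z\le h,\qquad (M\bar z+q)_j\le0\ \text{ if }\bar z_j>l_j,\qquad (M\bar z+q)_j\ge0\ \text{ if }\bar z_j<h_j. \tag{2.14}$$

For $b,b'\in A(j)$ let $B$ be the smaller of the nested boxes $B(j,b)$ and $B(j,b')$. The tasks are now the triples $(B,b,b')$. The states are the triples $(j,o,o)$ and $(i,b,b')$ with $i\in\partial B\cap\Omega$. Let $G(x)(j,a,a')$ be the projection onto $[l_j,h_j]$ of

$$\max_{b\in A(j,a)}\ \min_{b'\in A(j,a')}\Big[\sum_iH_B(j,i)\,x(i,b,b')+r_B(j)\Big],$$

where an empty minimum is $+\infty$. Form $F$ as before, allowing also gates $\min\{\xi,\xi'\}$. A component with an empty choice set is a constant gate.

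**2.8 Theorem** Under (1.2) and (1.3), Theorem 2.7 holds for (2.14) and this $F$, with $(j,o,o)$ in place of $(j,o)$.

**Proof** Define $T$ and $F^0$ by setting all constants to zero and replacing minimum gates by maximum gates. In the proof of Lemma 2.5 use $U(j,a)+U(j,a')$. By Lemma 2.4, changing both anchors loses at most $c_0/2$, and crossing the smaller box gains at least $c_0$ in expectation. So Lemma 2.5 and part (i) carry over.

Let $\bar x$ be the fixed point of $G$. Put $Z=\{o\}\cup\{j:\bar z_j=l_j\}$ and $e(j,a,a')=\max\{0,\bar z_j-\bar x(j,a,a')\}$. Consider the states for which $(j,a)$ is faithful to $Z$. If $j\in Z$, then $e=0$.

Otherwise take $b$ from Lemma 2.6. If $A(j,a')$ is empty, then $\bar x(j,a,a')=h_j$ and again $e=0$. If it is not, every $b'$ gives a box $B\subseteq B(j,b)$, on which $M\bar z+q\le0$. By (2.2),

$$e(j,a,a')\le\max_{b'\in A(j,a')}\sum_iH_B(j,i)\,e(i,b,b').$$

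The pairs $(i,b)$ are faithful, so as before $e$ vanishes on all the states considered. Thus $\bar x(j,o,o)\ge\bar z_j$.

The same argument, applied to the second anchor and the set $\{o\}\cup\{j:\bar z_j=h_j\}$, gives the reverse inequality. The order of the maximum and minimum is immaterial, because the anchor supplied by Lemma 2.6 does not depend on the other anchor. This proves (ii), and (iii) follows from Theorem 2.2. ∎

## 3. Computational Cost

The statements below are operation counts in exact arithmetic. No numerical tests are reported.

**3.1 Theorem** Under (1.2) and (1.3):

(i) The operators $F$ of Theorems 2.7 and 2.8 have at most $N^2L^C$ gates.

(ii) Their coefficients can be computed from $M$ in $O(N^3L)$ operations. The vectors $r_B$ then take $O(N^2L^2)$ operations for each $q$.

(iii) For problem (1.1), $u^0=0$ and $0<\varepsilon<1$, the error in $\bar z$ is at most $\varepsilon\|q\|_\infty$ in the maximum norm after $O(L^4\log(N/\varepsilon))$ rounds.

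**Proof** (i) Each of the $O(L)$ rounding scales contributes $O(J^2)$ points to $A(j)$, so $A(j)$ has $O(J^2L)$ elements. All levels in use satisfy $2^k\le N$, and $O(N^2/4^k)$ boxes of level $k$ meet $\Omega$.

Fix such a box $B$ and a level $k'\ge k$. We count the anchors $b\in A(j)$ with $j\in B\cap\Omega$ and $k(j,b)=k'$. They lie within distance $(2K+1)2^{k'}$ of the center of $B$. For $k'=0$ there are therefore $O(K^2)$ of them. For $k'\ge1$, write $b=[p]_j=\langle p\rangle_s$. Then

$$K2^{k'}\le d(j,b)\le2d(j,p)\le8J2^s .$$

These anchors thus lie on a common dyadic lattice of spacing at least $K2^{k'}/(8J)$, and there are $O(J^2)$ of them.

For (1.1), each box consequently occurs in $O(J^2)$ tasks. The sums (2.7) for a task of level $k$ have

$$\sum_{s=0}^k4^{k-s}\,O(2^s\cdot2^s)=O((k+1)4^k)$$

terms. All box solves together therefore use $O(N^2J^2L^2)$ gates. The number of states is $O(\sum_kN^24^{-k}J^22^k)=O(N^2J^2)$, and each maximum (2.5) uses $O(J^2L)$ gates.

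For (2.14), each box occurs in $O(J^4L)$ tasks, and each state has $O(J^4L^2)$ choices of anchors. In both cases (i) follows from $J\le CL^{1/\alpha}$.

(ii) An M-matrix can be factored without pivoting. For a box of level $k$, nested dissection [10] factors $M_{II}$ in $O(8^k)$ operations, after which a solve takes $O((k+1)4^k)$. The matrix $H_B$ needs $O(2^k)$ solves and $r_B$ needs one. Both are shared by all tasks. Summing over the boxes gives the two bounds, the first of which also covers writing down the gates.

(iii) By Lemma 2.5, $\|F(0)\|_\infty\le\|M^{-1}\|_\infty\|q\|_\infty\le CN^2\|q\|_\infty$. Theorem 2.7(i) then gives $\|\bar u\|_\infty\le CV^2N^2\|q\|_\infty$. Now apply Theorem 2.7(iii). ∎

Three conclusions may be drawn.

(a) For the class (1.2)–(1.3), tolerance of arbitrary delays is compatible with nearly optimal iterative work. If each round contains a bounded number of sweeps, the cost after preparation is $N^2(\log N)^{O(1)}\log(1/\varepsilon)$. Asynchronous SOR on the Laplacian, within its guaranteed range of $\omega$, needs on the order of $N^4$ operations per digit.

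(b) The rate is global. It holds from the first round, for every starting point and every $q$, and it does not wait for the zero set of $\bar z$ to be identified.

(c) The result is asymptotic and two-dimensional. The preparation is a direct computation, the logarithmic overhead is large, and the constants deteriorate as $\Lambda$ grows. Lemma 2.4 depends on the decay $1/t$ in (2.8) and (2.9), which is special to the plane. Three-dimensional problems, convection-dominated problems and the general matrices of [7] are not covered.
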